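\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\vars}{\mathrm{Vars}}
\newcommand{\Lra}{\Longrightarrow}
\newcommand{\rulehead}[2]{\par\medskip\noindent\textsf{#1:} \textbf{#2}\nopagebreak}

\title{A Short Completeness Proof for Higher-Order Pattern\\
Anti-Unification Modulo A, C, and AC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerna and Kutsia gave a rule-based algorithm for computing pattern
generalizations of simply typed lambda terms in which binary constants on base
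types may be associative, commutative, or both. We give a short direct proof
that this algorithm is terminating, sound, and complete, and hence that finite
minimal complete sets of pattern generalizations exist. Completeness follows by
running the algorithm twice: first, with arbitrary choices, on the substitutions
that witness a given generalization, and then on the input, guided by the
outcome of the first run. One argument covers all combinations of the axioms,
and completeness of the syntactic algorithm is not assumed.
\end{abstract}

\section{Introduction}

To anti-unify two terms is to find a term of which both are instances. One wants
such a generalization to be as specific as possible. Modulo equational axioms
there may be several incomparable best answers. An algorithm is then called
complete if every generalization of the input has an instance among its results.

Cerna and Kutsia~\cite{CK18} studied this problem for simply typed lambda terms
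with associative (A), commutative (C), and associative-commutative (AC)
constants, taking Miller's patterns~\cite{Miller91} as generalizations. Their
algorithm adds decomposition rules in the style of Alpuente et
al.~\cite{AEEM14} to the syntactic algorithm of Baumgartner et
al.~\cite{BKLV17}. Their main theorem says that it is terminating, sound, and
complete, so that the problem is finitary (Theorems 1--3 of~\cite{CK18}, with
the extensions to C and AC stated after them). We reprove this theorem for the
same rules and for any mixture of the three kinds of constants. As those rules
require, equational constants act on base types. The complexity bounds for
special fragments in the second part of~\cite{CK18} are separate results and are
not treated here.

The difficulty lies in completeness, and it comes from repeated variables. If a
variable $Z$ occurs several times in a generalization $r$, the algorithm meets
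several copies of one subproblem, and it must treat them all alike to reach an
instance of $r$. Under an associative symbol, moreover, the rules may be unable
to split off these copies, because each step detaches just one argument on at
least one side.

Both obstacles disappear if each of these subproblems is solved once, in
advance. Let $r\theta_1$ and $r\theta_2$ be the input terms. Run the algorithm in
any way on the problems $Z\theta_1\triangleq Z\theta_2$, one for each variable $Z$
of $r$, and substitute the answers into $r$. By the soundness invariant, the
resulting term $q$ still generalizes the input. Each of its variables now stands
for a pair of terms that cannot be decomposed. Therefore the syntax tree of $q$,
with associative symbols nested to the right, describes a legal derivation, and
this derivation computes an instance of $q$.

The completeness argument in the preprint~\cite{CK18}, which is the version we
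compare with, is a sketch for A. It takes the completeness theorem
of~\cite{BKLV17} as the base of an induction on the number of arguments and
leaves C and AC to the reader. Our proof needs neither that theorem nor that
induction, and it also settles two points which the sketch passes over
(Examples~\ref{ex:A} and~\ref{ex:C}). Finitarity alone can be derived quickly
from~\cite{BKLV17}, by generalizing all pairs of representatives of the two
finite equivalence classes; this is in the spirit of Burghardt's
method~\cite{Burghardt05}. That route again rests on the syntactic theorem, and
it does not show that the restricted decomposition rules suffice.

Several of our ingredients are known. That the variables of a least general
generalization stand for clashing pairs goes back to Plotkin~\cite{Plotkin70}
and Reynolds~\cite{Reynolds70}, and it is used modulo axioms in~\cite{AEEM14}.
Lemma~\ref{lem:inv} is the usual soundness invariant. Its first-order form is
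called problem invariance in~\cite{PVS26}, where completeness of the syntactic
first-order algorithm is proved with further invariants recording the history of
a derivation. Induction on the structure of a generalization is also standard,
see, e.g.,~\cite{BKLV15,ACGK23}. Rule-based algorithms for a wider class of
first-order theories are studied in~\cite{ACKR25}. What we add is the preliminary
run on the witnesses, which reduces the variable case of that induction to a
single rule application. We have not seen it used before.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:base} recalls the
syntactic rules. Section~\ref{sec:dec} recalls the equational ones and puts all
decomposition rules into a common form. The theorem is proved in
Section~\ref{sec:proof}.

\section{Preliminaries}
\label{sec:prelim}

We work with simply typed $\lambda$-terms up to renaming of bound variables.
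Terms are kept in $\eta$-long $\beta$-normal form, also after substitution,
although we do not display $\eta$-expansions. Thus a term of function type is an
abstraction, and a term of base type has the form $h(t_1,\ldots,t_m)$, where the
\emph{head} $h$ is a constant or a variable. The \emph{size} of a term is given
by $|\lambda x.t|=1+|t|$ and $|h(t_1,\ldots,t_m)|=1+\sum_j|t_j|$.

Variables are of two kinds. \emph{Local} variables $x,y,z,w$ are the ones that
$\lambda$ binds. \emph{Global} variables $X,Y,Z,\ldots$ are never bound, and
$\vars(t)$ is the set of those occurring in $t$. Substitutions map global
variables to terms of the same type. They are written in postfix and composed
from left to right. Input terms, generalizations, and terms in the range of a
substitution may contain global variables, but no free local ones. A head is
\emph{rigid} if it is a constant or a local variable. A term of base type whose
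head is a global variable is \emph{flexible}. A \emph{pattern} is a term whose
flexible subterms all have the form $Z(\vec z)$, where $\vec z$ is a list of
distinct local variables.

Each constant $f$ has a set of axioms $\Ax(f)\subseteq\{\sA,\sC\}$, where $\sA$ is
$f(f(x,y),z)=f(x,f(y,z))$ and $\sC$ is $f(x,y)=f(y,x)$. If $\Ax(f)=\emptyset$, then
$f$ is \emph{free}. Otherwise $f$ has type $\delta\to\delta\to\delta$ for a base
type $\delta$.\footnote{In~\cite{CK18} the type is written
$\alpha\to\alpha\to\alpha$, and the rules presuppose that $\alpha$ is a base type.
For a commutative $f$ with $\alpha=\delta\to\delta$, none of them would apply to
$f(a,b,c)\triangleq f(a,b,c)$.}
Let $=_\cE$ be the congruence generated by $\beta\eta$-conversion and these
axioms. We use the standard fact that two terms are $\cE$-equal exactly when
their normal forms are equal by the axioms alone~\cite{Tannen88}. To
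\emph{flatten} a term is to join nested applications of each associative symbol
into one application with a list of arguments. Two terms are then $\cE$-equal
exactly when their flattened forms agree up to the order of the arguments of
commutative symbols. In particular, $\cE$-equal terms have the same head, the
same free variables, and the same size, where size is always measured without
flattening. \emph{From now on we identify $\cE$-equal terms and write $=$ for
$=_\cE$.}

We write $r\preceq t$ if $r\theta=t$ for some substitution $\theta$. This relation
is a preorder. A \emph{pattern generalization} of $t$ and $s$ is a pattern $r$
with $r\preceq t$ and $r\preceq s$. A set $M$ of such patterns is \emph{complete}
if every pattern generalization of $t$ and $s$ has an instance in $M$. It is
\emph{minimal} if its elements are pairwise incomparable. The problem is the
following.
\begin{description}
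\item[Given:] Terms $t$ and $s$ of the same type, not necessarily patterns.
\item[Find:] A complete set of pattern generalizations of $t$ and $s$.
\end{description}

An \emph{anti-unification problem} (AUP) is an expression
$X(\vec x):t\triangleq s$. Its \emph{sides} $t$ and $s$ have the type of
$X(\vec x)$, their free local variables are among the distinct variables
$\vec x$, and they do not contain the \emph{label} $X$. The AUP is \emph{solved}
if $t$ and $s$ are of base type, they have no common rigid head, and each variable
of $\vec x$ is free in $t$ or in $s$.

Sets of AUPs are finite, and their labels are distinct and occur in no side. The
size $|P|$ of such a set $P$ is the sum of the sizes of all its sides. The set
determines two substitutions:
\[
\tau_1^P=\{X\mapsto\lambda\vec x.t \mid (X(\vec x):t\triangleq s)\in P\},\qquad
\tau_2^P=\{X\mapsto\lambda\vec x.s \mid (X(\vec x):t\triangleq s)\in P\}.
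\]
A \emph{pattern over $P$} is a pattern whose global variables are labels of $P$.

\section{Generalization Rules for the Empty Theory}
\label{sec:base}

A \emph{state} $A;S;\sigma$ consists of a set of AUPs, divided into the pending
part $A$ and the \emph{store} $S$, together with a substitution $\sigma$. The
following rules come from~\cite{BKLV17}. In the first three, the labels $Y$ and
$Y_j$ are fresh.

\rulehead{Dec}{Decomposition}
\begin{multline*}
\{X(\vec x):h(t_1,\ldots,t_m)\triangleq h(s_1,\ldots,s_m)\}\uplus A;\ S;\ \sigma\ \Lra\\
\{Y_j(\vec x):t_j\triangleq s_j\mid 1\le j\le m\}\cup A;\ S;\
\sigma\{X\mapsto\lambda\vec x.h(Y_1(\vec x),\ldots,Y_m(\vec x))\},
\end{multline*}
if $h$ is a free constant or one of $\vec x$.

\rulehead{Abs}{Abstraction}
\begin{multline*}
\{X(\vec x):\lambda y.t\triangleq\lambda y.s\}\uplus A;\ S;\ \sigma\ \Lra\\
\{Y(\vec x,y):t\triangleq s\}\cup A;\ S;\
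\sigma\{X\mapsto\lambda\vec x.\lambda y.Y(\vec x,y)\},
\end{multline*}
after both bound variables have been renamed to some $y$ outside $\vec x$.

\rulehead{Sol}{Solve}
\[
\{X(\vec x):t\triangleq s\}\uplus A;\ S;\ \sigma\ \Lra\
A;\ \{Y(\vec y):t\triangleq s\}\cup S;\ \sigma\{X\mapsto\lambda\vec x.Y(\vec y)\},
\]
if $t$ and $s$ are of base type and have no common rigid head. The list $\vec y$
retains those variables of $\vec x$ that are free in $t$ or in $s$.

\rulehead{Mer}{Merge}
\begin{multline*}
A;\ \{X(\vec x):t\triangleq s,\ Y(\vec y):u\triangleq v\}\uplus S;\ \sigma\ \Lra\\
A;\ \{Y(\vec y):u\triangleq v\}\cup S;\ \sigma\{X\mapsto\lambda\vec x.Y(\vec y\pi)\},
\end{multline*}
for any type-preserving bijection $\pi:\{\vec y\}\to\{\vec x\}$ such that $u\pi=t$
and $v\pi=s$. As in~\cite{CK18}, these equalities are taken modulo $\cE$.

\medskip
Only \textsf{Sol} adds to the store. Hence, in a derivation that starts with the
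empty store, \emph{every stored AUP is solved}.

\section{Decomposition Rules for A, C, and AC}
\label{sec:dec}

Let $t=f(t_1,\ldots,t_n)$ and $s=f(s_1,\ldots,s_m)$ be flattened, with
$\Ax(f)\ne\emptyset$. For a nonempty set $I$ of indices, let $t_I$ be $f$ applied to
the $t_i$ with $i\in I$, in their original order; for $I=\{i\}$ this means $t_i$
itself. Each of the five equational rules of~\cite{CK18} chooses nonempty proper
subsets $I\subset\{1,\ldots,n\}$ and $J\subset\{1,\ldots,m\}$, with complements
$\bar I$ and $\bar J$, and makes the step
\begin{multline*}
\{X(\vec x):t\triangleq s\}\uplus A;\ S;\ \sigma\ \Lra\\
\{Y_1(\vec x):t_I\triangleq s_J,\ Y_2(\vec x):t_{\bar I}\triangleq s_{\bar J}\}\cup A;\ S;\
\sigma\{X\mapsto\lambda\vec x.f(Y_1(\vec x),Y_2(\vec x))\}.
\end{multline*}
The rules differ in the choices they permit:
\begin{center}
\begin{tabular}{llll}
Rule & $\Ax(f)$ & $I$ & $J$\\ \hline
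\textsf{Dec-A-L} & $\{\sA\}$ & $\{1,\ldots,k\}$ & $\{1\}$\\
\textsf{Dec-A-R} & $\{\sA\}$ & $\{1\}$ & $\{1,\ldots,k\}$\\
\textsf{Dec-C} & $\{\sC\}$ & $\{1\}$ & $\{1\}$ or $\{2\}$\\
\textsf{Dec-AC-L} & $\{\sA,\sC\}$ & arbitrary & a singleton\\
\textsf{Dec-AC-R} & $\{\sA,\sC\}$ & a singleton & arbitrary
\end{tabular}
\end{center}

Let $\cG$ consist of all nine rules. The systems $\cG_{\mathit{base}}$, $\cG_\sA$,
$\cG_\sC$, and $\cG_{\sA\sC}$ of~\cite{CK18} are what $\cG$ becomes over the
corresponding signatures. To generalize $\lambda\vec x.t$ and $\lambda\vec x.s$,
where $\vec x$ may be empty, the algorithm builds all maximal derivations from
$\{X(\vec x):t\triangleq s\};\emptyset;\emptyset$. The \emph{result} of a derivation
with final substitution $\sigma$ is $X\sigma$.

Without flattening, the six decomposition rules are a single rule.

\begin{lemma}
\label{lem:dec}
Up to the names of fresh labels, the decomposition steps of $\cG$ on
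$X(\vec x):t\triangleq s$ are exactly the following. Write $t=h(u_1,\ldots,u_k)$ and
$s=h(v_1,\ldots,v_k)$ in any unflattened way such that $h$ is rigid and
\begin{equation}
\text{if $h$ is associative, then $u_1$ and $v_1$ do not both have the head $h$.}
\tag{$\dagger$}\label{eq:side}
\end{equation}
Then create the new AUPs and the binding as in \textsf{Dec}.
\end{lemma}

\begin{proof}
If $h$ has no axioms, this is \textsf{Dec}. If $h$ is only commutative, we get the
two pairings of \textsf{Dec-C}, since swapping the arguments on both sides merely
exchanges $Y_1$ and $Y_2$. If $h$ is associative, the ways to write
$t=h(u_1,u_2)$ are $u_1=t_I$, $u_2=t_{\bar I}$, where $I$ must be an initial segment
unless $h$ is also commutative. The head of $t_I$ differs from $h$ exactly when
$I$ is a singleton, and likewise for $s_J$. So \eqref{eq:side} says that $I$ or
$J$ is a singleton, as in the table.
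\end{proof}

In particular, the available decomposition steps do not depend on the
representatives chosen for $t$ and $s$. The same is evident for the other rules,
so our identification of $\cE$-equal terms does not change the algorithm.

\section{Termination, Soundness, and Completeness}
\label{sec:proof}

Throughout this section, the signature is any one allowed in
Section~\ref{sec:prelim}, and derivations use $\cG$.

\begin{theorem}[Termination]
\label{thm:term}
Every derivation from $A;\emptyset;\emptyset$ has at most $|A|$ steps, and there are
finitely many such derivations up to the choice of fresh names. The maximal ones
end with no pending AUPs.
\end{theorem}

\begin{proof}
Add the number of stored AUPs to the size of the pending part. Every step lowers
this sum: \textsf{Mer} deletes a stored AUP, and every other rule lowers the size
by at least two and stores at most one AUP. Each step offers finitely many
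choices. Finally, some rule applies to any pending AUP: \textsf{Abs} at function
type, a decomposition rule at base type if there is a common rigid head, and
\textsf{Sol} otherwise.
\end{proof}

We state the soundness invariant for several initial AUPs, because completeness
will use it in that form.

\begin{lemma}
\label{lem:inv}
Let $A;\emptyset;\emptyset\Lra^*\emptyset;S;\sigma$, and let $r$ be a pattern over
$A$. Then $r\sigma$ is a pattern over $S$, and $r\sigma\tau_i^S=r\tau_i^A$ for
$i=1,2$.
\end{lemma}

\begin{proof}
Consider one step, and let $P$ and $Q$ be the sets of all AUPs, pending or
stored, before and after it. The step removes one AUP, with label $X$, keeps the
others, possibly adds new ones, and binds $X$ to a pattern $\lambda\vec x.b$ over
$Q$. In the notation of the respective rule, we have:
\[
\begin{array}{l|llll}
 & \text{decomposition} & \textsf{Abs} & \textsf{Sol} & \textsf{Mer}\\ \hline
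b & h(Y_1(\vec x),\ldots,Y_m(\vec x)) & \lambda y.Y(\vec x,y) & Y(\vec y) & Y(\vec y\pi)\\
b\tau_1^Q & h(t_1,\ldots,t_m) & \lambda y.t & t & u\pi
\end{array}
\]
By Lemma~\ref{lem:dec}, the first column covers all decomposition rules. In each
case $b\tau_1^Q$ is the left side of the removed AUP, and symmetrically
$b\tau_2^Q$ is its right side. Hence $(\lambda\vec x.b)\tau_i^Q=X\tau_i^P$.

Now let $p$ be a pattern over $P$, and put $p'=p\{X\mapsto\lambda\vec x.b\}$. Then
$p'\tau_i^Q=p\tau_i^P$. Moreover, $p'$ is a pattern over $Q$, because applying a
pattern to distinct local variables only renames its outer bound variables
injectively. The lemma follows by applying this to each step in turn.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:sound}
If $\{X(\vec x):t\triangleq s\};\emptyset;\emptyset\Lra^*\emptyset;S;\sigma$, then
$X\sigma$ is a pattern generalization of $\lambda\vec x.t$ and $\lambda\vec x.s$.
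\end{theorem}

\begin{proof}
Take $r=\lambda\vec x.X(\vec x)$ in Lemma~\ref{lem:inv}.
\end{proof}

Next we show that a pattern whose variables stand for solved AUPs can be
replayed by the algorithm.

\begin{lemma}
\label{lem:replay}
Let $P$ be a set of solved AUPs, let $\tau_i=\tau_i^P$, and let $\lambda\vec x.q$ be
a pattern over $P$. Then there is a derivation
$\{X(\vec x):q\tau_1\triangleq q\tau_2\};\emptyset;\emptyset\Lra^*\emptyset;S;\sigma$
with $\lambda\vec x.q\preceq X\sigma$.
\end{lemma}

\begin{proof}
For a flexible subterm $Z(\vec z)$ of $q$, the terms $Z(\vec z)\tau_1$ and
$Z(\vec z)\tau_2$ are the sides of a solved AUP, with its local variables renamed
bijectively to $\vec z$. Therefore:
\begin{itemize}
\item[$(*)$] $Z(\vec z)\tau_1$ and $Z(\vec z)\tau_2$ have no common rigid head, and
the local variables free in at least one of them are exactly $\vec z$.
\end{itemize}
Write $q$ unflattened, with associative symbols nested to the right. Then the
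first argument of an associative $f$ never has the head $f$.

\emph{Following $q$.} We traverse $q$ from the root down to its flexible
subterms. On arriving at a subterm $p$ we have a pending AUP
$W(\vec w):p\tau_1\triangleq p\tau_2$, and $W(\vec w)$ stands at the position of $p$
in the current instance of $X(\vec x)$. This holds at the root, and there are
three cases.
\begin{itemize}
\item $p=\lambda y.p'$. Rule \textsf{Abs} copies $\lambda y$ and leaves the AUP for
$p'$.
\item $p=h(p_1,\ldots,p_m)$ with $h$ rigid. Then
$p\tau_i=h(p_1\tau_i,\ldots,p_m\tau_i)$. Condition~\eqref{eq:side} holds: if $h$ is
associative, then either $p_1$ has a rigid head other than $h$, which
substitution preserves, or $p_1$ is flexible and $(*)$ applies. So
Lemma~\ref{lem:dec} gives a step that copies $h$ and leaves the AUPs for
$p_1,\ldots,p_m$.
\item $p=Z(\vec z)$. By $(*)$, rule \textsf{Sol} applies. It puts $Y(\vec y)$ at this
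position, where $Y$ is fresh and $\vec y$ is a permutation of $\vec z$, and it
stores $Y(\vec y):Z(\vec z)\tau_1\triangleq Z(\vec z)\tau_2$.
\end{itemize}
After the traversal nothing is pending. The instance of $X(\vec x)$ is $q$ with
each occurrence of a flexible subterm $Z(\vec z)$ replaced by its own $Y(\vec y)$.

\emph{Merging.} For each $Z\in\vars(q)$, fix one occurrence $Z(\vec z)$ and its
replacement $Y(\vec y)$, and define $Z\mu=\lambda\vec z.Y(\vec y)$. Let
$Z(\vec z\,')$ be any other occurrence, with replacement $Y'(\vec y\,')$. The
renaming $\pi$ that sends $\vec z$ to $\vec z\,'$ componentwise is a bijection from
$\{\vec y\}$ to $\{\vec y\,'\}$, and $(Z(\vec z)\tau_i)\pi=Z(\vec z\,')\tau_i$ for
$i=1,2$. So \textsf{Mer} applies with this $\pi$. It keeps the AUP labelled $Y$ and
turns $Y'(\vec y\,')$ into $Y(\vec y\pi)=Z(\vec z\,')\mu$. After all these merges,
$X\sigma=(\lambda\vec x.q)\mu$.
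\end{proof}

\begin{theorem}[Completeness]
\label{thm:compl}
For every pattern generalization $r$ of $\lambda\vec x.t$ and $\lambda\vec x.s$, there
is a maximal derivation
$\{X(\vec x):t\triangleq s\};\emptyset;\emptyset\Lra^*\emptyset;S;\sigma$ with
$r\preceq X\sigma$.
\end{theorem}

\begin{proof}
Let $r\theta_1=\lambda\vec x.t$ and $r\theta_2=\lambda\vec x.s$. After renaming the
global variables of $r$, we may assume that none of them occurs in any
$Z\theta_i$ with $Z\in\vars(r)$. Then
\[
A=\{Z:Z\theta_1\triangleq Z\theta_2\mid Z\in\vars(r)\}
\]
is a set of AUPs with $r\tau_i^A=r\theta_i$. By Theorem~\ref{thm:term} there is a
derivation $A;\emptyset;\emptyset\Lra^*\emptyset;P;\rho$, and its store $P$ consists
of solved AUPs. By Lemma~\ref{lem:inv}, $r\rho$ is a pattern $\lambda\vec x.q$ over
$P$ with $q\tau_1^P=t$ and $q\tau_2^P=s$. Lemma~\ref{lem:replay} now gives a
derivation from $\{X(\vec x):t\triangleq s\};\emptyset;\emptyset$ with
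$r\preceq r\rho\preceq X\sigma$. Extending it to a maximal derivation only
instantiates $X\sigma$ further.
\end{proof}

\begin{corollary}
Any two terms of the same type have a minimal complete set of pattern
generalizations consisting of results of $\cG$. Every minimal complete set is
finite.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:term}, \ref{thm:sound}, and~\ref{thm:compl}, the results, taken
up to renaming, form a finite complete set. Repeatedly deleting an element that
has another remaining element as an instance yields a minimal complete set $M$.
Let $M'$ be any minimal complete set. For $r\in M'$ there are $p\in M$ and
$r'\in M'$ with $r\preceq p\preceq r'$, and minimality gives $r=r'$. So each element
of $M'$ is equivalent to an element of $M$, and no two are equivalent to the same
one.
\end{proof}

Two examples show why the choices in the proof matter.

\begin{example}
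\label{ex:A}
Let $\Ax(f)=\{\sA\}$. The pattern $r=f(Z,Z)$ generalizes $f(a,b,a,b)$ and
$f(c,d,e,c,d,e)$. No rule splits both terms in the middle, so the algorithm
cannot follow $r$ itself. The preliminary run on $Z:f(a,b)\triangleq f(c,d,e)$ may
return $f(U,V)$ with the store $\{U:a\triangleq c,\ V:b\triangleq f(d,e)\}$. Then
$q=f(U,f(V,f(U,V)))$. Following $q$ takes three legal decompositions and stores
each of the two pairs twice. Two merges give $q$ up to renaming.

The two halves do have to be treated alike. If the last decomposition produced
$a\triangleq f(c,d)$ and $b\triangleq e$ instead, the result would be $f$ applied to
four distinct variables, which is not an instance of $r$.
\end{example}

\begin{example}
\label{ex:C}
Let $f$ and $g$ be distinct commutative constants, and let $h$ be free. For the
terms $\lambda x,y.h(f(x,y),f(x,y))$ and $\lambda x,y.h(g(x,y),g(x,y))$, no
equational decomposition takes place, and $f(x,y)\triangleq g(x,y)$ is stored
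twice. \textsf{Mer} applies both with the identity and with the transposition of
$x$ and $y$. The two results
\[
\lambda x,y.h(Y(x,y),Y(x,y))\qquad\text{and}\qquad\lambda x,y.h(Y(x,y),Y(y,x))
\]
are incomparable. Thus a complete implementation has to branch on the bijection
in \textsf{Mer}, and not only on decompositions. Lemma~\ref{lem:replay} reads the
appropriate bijection off $q$.
\end{example}

\section{Conclusion}

Completeness of the algorithm of Cerna and Kutsia follows from its termination,
its soundness invariant, and one traversal of a term. The first two turn an
arbitrary pattern generalization into one whose variables stand for solved
problems, and the traversal turns the latter into a derivation. Once the
decomposition rules are in a common form, the axioms enter the completeness
proof only through the check of condition~\eqref{eq:side}. When all constants are
free, that check is vacuous, and the same argument proves completeness of the
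syntactic rules of~\cite{BKLV17}.

\end{document}
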